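\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\lexe}{\stackrel{\cdot}{\leq}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Er}{E_{\mathrm{r}}}
\newcommand{\Rc}{R_{\mathrm{cr}}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\Pem}{P_{\mathrm{e}|m}}
\newcommand{\app}[1]{\section*{Appendix #1}\renewcommand{\theequation}{#1.\arabic{equation}}\setcounter{equation}{0}}

\begin{document}
\title{Universal Decoding of Typical Random Codes and Expurgated Codes from a Finite Window,\\ with an Exact Threshold for Binary Inputs}
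\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The random coding exponent of a discrete memoryless channel (DMC) can be attained without knowing the channel. We ask what the receiver needs in order to attain the larger, maximum likelihood exponents of the typical random code and of the expurgated code. One fixed--composition codebook carries a stream of independent messages, and the current message is decoded from the last $K$ received blocks, without pilots, feedback or added delay.

We prove three results. First, there are universal decoders that attain these exponents \emph{exactly}, on every DMC for which they are finite, once $K$ exceeds a finite, channel--dependent value. Second, on the class of DMCs whose Bhattacharyya coefficients are all at least $\beta>0$, it suffices that $K\geq 1+2\beta^{-2}$, whatever the alphabets and the rate. Third, we find the smallest window for this class when the input is binary, the composition is uniform, there are at least four outputs, and the relative minimum distance $\delta$ has its usual Gilbert--Varshamov value. If these exponents exceed the random coding exponent anywhere in the class, then $K\geq\delta(1+\beta^{-2})$ is necessary and sufficient. Revealing the earlier messages does not lower this threshold, and at rate zero it holds over all codes.
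\end{abstract}

\section{Introduction}

At low rates, the average error probability of a random code is dominated by rare bad codebooks. The exponent of the typical random code (TRC),
\begin{equation}\label{TRC}
E_{\mathrm{trc}}(R)=\lim_{n\to\infty}\left\{-\tfrac1n\mathbb{E}[\log\Pe(\calC_n)]\right\},
\end{equation}
is then larger than the random coding exponent. It was studied by Barg and Forney \cite{BF} and by Nazari \emph{et al.}\ \cite{NAP}, and Merhav \cite{M18} obtained a single--letter formula for it. Removing bad codewords gives the still larger expurgated exponent \cite{Gal,CK81,M17}. Both kinds of codebook can be generated without knowing the channel \cite{CK81}.

On the receiver side, the maximum mutual information (MMI) decoder of Goppa \cite{Goppa} attains the random coding exponent on every DMC \cite{CK11}. The later theory of universal decoding, e.g., \cite{FL,FM,EF}, keeps the ensemble average as its benchmark. Csisz\'ar and K\"orner \cite{CK81} asked when the MMI decoder attains the expurgated exponent. Tamir and Merhav \cite{TM}, whose paper is our starting point, stated that it always attains both the TRC exponent and the expurgated exponent of the maximum likelihood (ML) decoder. They also conjectured that the latter is attainable with a universal encoder and a universal decoder together. These assertions do not hold in general. Moeini, Dalai and Guill\'en i F\`abregas \cite{MDG} gave a family of DMCs on which the expurgated exponent is not universally attainable, even at rate zero; see also Section \ref{SecBin}.

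It is therefore natural to ask what a universal receiver is missing. In this work, we show that it needs only to remember a bounded number of the blocks that it has already received. The transmitter is unchanged, the earlier messages are not revealed, and each message is decoded as soon as its block ends. Let $K$ be the number of blocks used, including the current one.
\begin{enumerate}
\item On every DMC with a finite exponent, some finite $K$ gives the ML exponent exactly. The decoders are universal, and they never fall below the random coding exponent (Theorem \ref{T1}). Thus, the full universality conjectured in \cite{TM} holds on these channels for all but the first finitely many messages of a stream.
\item If all Bhattacharyya coefficients are at least $\beta$, then $K\geq1+2\beta^{-2}$ suffices (Theorem \ref{T2}).
\item For binary inputs, uniform composition, at least four outputs, and codes with the Gilbert--Varshamov (GV) distance, we determine the smallest $K$ for this class at every rate (Theorem \ref{T3}). At rate zero, this gives the exact condition under which any code can attain the reliability function universally on the class (Corollary \ref{Cor}).
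\end{enumerate}

One would expect channel estimation to make the loss small as $K\to\infty$. It is less evident that the loss can be zero for a finite $K$. An estimate based on $Kn$ symbols is wrong by a fixed amount with probability $e^{-\Theta(n)}$, which is the scale of the error probability itself. This is the difficulty met in classification with training sequences of linear length \cite{Gut}. Indeed, there are channels on which the MMI decoder is strictly suboptimal for every $K$, even when it is given the earlier codewords (Proposition \ref{PMMI}).

Our decoder weights each candidate channel by the reciprocal of its target error probability. This is the competitive minimax idea of Feder and Merhav \cite{FM}. The new part is the proof that the ML targets of different channels are mutually compatible. It rests on an inequality for four unit vectors, which turns out to give the sharp threshold.

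Section 2 fixes the notation, and Section 3 describes the model and the known exponents. The results are stated in Section 4 and proved in Section 5, with the supporting arguments in the appendixes.

\section{Notation Conventions}

The input and output alphabets $\calX$ and $\calY$ are finite, vectors are in bold face, and logarithms are natural. The composition $P$ is a positive, rational distribution on $\calX$ with smallest entry $P_{\min}$. The block length $n$ runs over the integers for which $P$ is a type. We let $\calQ$ be the set of distributions on $\calX^2$ with both marginals equal to $P$, and $I(Q)$ the mutual information under $Q\in\calQ$.

For a channel $V$ with input distribution $P$, we write $q_V$ for the output distribution, $I(V)$ for the mutual information, and $D(V\|W)$ for the conditional divergence. The ratio $V(y|x)/q_V(y)$ is zero when $q_V(y)=0$. The set of sequences with conditional type $V$ given $\bx$ is $\calT(V|\bx)$. Functions of letters are extended to sequences by taking products, as in $W(\by|\bx)=\prod_iW(y_i|x_i)$.

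The binary entropy function is $h$, and $[z]_+=\max\{z,0\}$. The relation $a_n\lexe b_n$ means $a_n\leq e^{o(n)}b_n$, where the $o(n)$ term is uniform over all channels and matrices involved. Standard estimates of the method of types \cite{CK11} are used freely.

\section{Problem Setting and Background}

\subsection{Problem Setting}

A code $\calC_n=\{\bx_1,\dots,\bx_M\}$ consists of $M\geq2$ words of type $P$, where $\frac1n\log M\to R\geq0$. Let $N_m(Q)$ count the indices $m'\neq m$ for which $(\bx_m,\bx_{m'})$ has joint type $Q$. We consider sequences of codes such that, for some $\epsilon_n\to0$,
\begin{equation}\label{good}
\langle N_m(Q)\rangle\leq e^{n[R-I(Q)+\epsilon_n]}\qquad\text{for all }Q\in\calQ.
\end{equation}
The code is called \emph{typical} if \eqref{good} holds with $\langle\cdot\rangle$ denoting the average over $m$, and \emph{expurgated} if it holds with $\langle\cdot\rangle$ denoting the maximum over $m$.

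By Markov's inequality, and with $\epsilon_n\to0$ slowly enough, a code drawn independently and uniformly from the type class is typical with probability tending to one. Deleting a vanishing fraction of its words makes it expurgated. Neither step uses the channel. To treat both cases together, put
\[
r=2R\quad\text{(typical)},\qquad\qquad r=R\quad\text{(expurgated)}.
\]
Since the counts are integers, there are numbers $r_n\geq r$, with $r_n\to r$, such that $I(Q)\leq r_n$ whenever some $N_m(Q)$ is nonzero.

Independent, equiprobable messages $m_1,\dots,m_K$ are encoded with $\calC_n$ and sent over the same DMC $W$. A \emph{$K$--block decoder} maps the outputs $\by_1,\dots,\by_K$ to an estimate of $m_K$. It may depend on the code and on a class of channels, but not on $W$. Let $\Pem$ be its error probability given $m_K=m$, and let $\Pe=\langle\Pem\rangle$. Thus, as in \cite{TM}, we use the average error for typical codes and the maximal error for expurgated codes. The decoder \emph{attains} $E$ on $W$ if $\liminf_n-\frac1n\log\Pe\geq E$.

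Our bounds are uniform over the codes satisfying \eqref{good}. Hence, an exponent attained for typical codes is also attained in the sense of \eqref{TRC}. Note also that the earlier blocks are useless to a receiver that knows $W$.

\subsection{Background}

The random coding exponent is $\Er(W)=\min_V\{D(V\|W)+[I(V)-R]_+\}$. The Bhattacharyya coefficients of $W$ are
\[
B(x,x')=\sum_y\sqrt{W(y|x)W(y|x')}.
\]
For a nonnegative matrix $A$, define
\begin{equation}\label{Fdef}
F(A)=\min_{\{Q\in\calQ:\ I(Q)\leq r\}}\left\{I(Q)-\mathbb{E}_Q[\log A(X,X')]\right\}-R.
\end{equation}
For $r=R$, $F(B)$ is the expurgated exponent of \cite{CK81}. Our target is
\begin{equation}
E_*(W)=\max\{\Er(W),F(B)\}.
\end{equation}

The ML exponents in \cite{TM} are written differently. Let $g(Q_{XY})=\mathbb{E}_Q[\log W(Y|X)]$, and let $a(R,Q_Y)$ be the maximum of $g(Q_{\tilde XY})$ subject to $Q_{\tilde X}=P$ and $I_Q(\tilde X;Y)\leq R$. Put
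\begin{equation}\label{EML}
E_{\mathrm{ML}}(W)=\min\left\{D(Q_{Y|X}\|W)+I_Q(X';X,Y)-R\right\},
\end{equation}
where the minimum is over all $Q_{XX'Y}$ with $Q_{XX'}\in\calQ$, $I(Q_{XX'})\leq r$ and $g(Q_{X'Y})\geq\max\{g(Q_{XY}),a(R,Q_Y)\}$. For $r=2R$, this is the formula of \cite{M18} for the exact TRC exponent under ML decoding. For $r=R$, it is the expurgated exponent of \cite{M17,TM}. The following is proved in Appendix E.

\begin{proposition}\label{PML}
For every DMC and both values of $r$, we have $E_{\mathrm{ML}}(W)\leq E_*(W)$.
\end{proposition}

A decoder that attains $E_*$ therefore attains the ML exponents considered in \cite{TM}.

\section{Main Results}

Unless stated otherwise, we fix $P$, $R$ and a typical or expurgated sequence of codes.

\subsection{General Alphabets}

\begin{theorem}\label{T1}
For each $K\geq2$, there is a $K$--block decoder that attains $\Er(W)$ on every DMC, and these decoders have the following property. For every DMC with $E_*(W)<\infty$, there is a finite $K_0=K_0(W,P,R,r)$ such that they attain $E_*(W)$ on $W$ for all $K\geq K_0$.
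\end{theorem}

For $0<\beta<1$, let $\calW_\beta$ be the class of DMCs with $B(x,x')\geq\beta$ for all $x,x'$. Every DMC whose zero--error capacity vanishes belongs to such a class. On $\calW_\beta$, the window can be bounded explicitly.

\begin{theorem}\label{T2}
If $K\geq1+2\beta^{-2}$, then a single $K$--block decoder attains $E_*(W)$ on every $W\in\calW_\beta$.
\end{theorem}

The bound involves neither the alphabets, the composition, the rate, nor the smallest transition probability. Corollary \ref{Cor} below shows that a bound with this property cannot be improved by more than a factor of four. We make no claim about the computational complexity of the decoders.

\subsection{Binary Inputs}\label{SecBin}

Let $\calX=\{0,1\}$ and let $P$ be uniform. We abbreviate $B(0,1)$ by $B$, and define $\delta\in[0,\frac12]$ by $h(\delta)=[\log2-r]_+$. Then $E_*(W)>\Er(W)$ exactly when $B<\delta/(1-\delta)$, and in that case
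\begin{equation}\label{Ebin}
E_*(W)=\delta\log(1/B)+r-R.
\end{equation}
We say that the code has the \emph{GV distance} if its minimum Hamming distance satisfies $\liminf_nd_{\min}/n\leq\delta$. A random code has $d_{\min}\leq(\delta+o(1))n$ with probability tending to one, by Chebyshev's inequality, because its distances are pairwise independent (cf.\ \cite{BF}). An expurgated code has the GV distance unless it asymptotically beats the GV bound. One can also ensure this property by planting one pair at distance about $\delta n$ before the deletion step.

\begin{theorem}\label{T3}
Let the input be binary, $P$ uniform and $|\calY|\geq4$, and let the code have the GV distance. If $\delta\leq\beta/(1+\beta)$, then $E_*=\Er$ on $\calW_\beta$ and one block suffices. If $\delta>\beta/(1+\beta)$, then a $K$--block decoder that attains $E_*(W)$ on every $W\in\calW_\beta$ exists if and only if
\begin{equation}\label{thr}
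K\geq\delta\left(1+\frac1{\beta^2}\right).
\end{equation}
This condition remains necessary if the decoder is told $m_1,\dots,m_{K-1}$.
\end{theorem}

As far as the threshold is concerned, unknown data is therefore as good as pilots. For example, with $\beta=0.2$, the smallest window is $7$ blocks at $\delta=\frac14$ and $13$ blocks at $\delta=\frac12$.

At rate zero, the reliability function equals $\frac12\log(1/B)$ \cite{SGB}, and the assumptions on the code can be dropped.

\begin{corollary}\label{Cor}
Let the input be binary and $|\calY|\geq4$. There exist codes of any kind with $M\to\infty$, and a $K$--block decoder, whose maximal error probability attains $\frac12\log(1/B)$ on every $W\in\calW_\beta$ if and only if $K\geq\frac12(1+\beta^{-2})$.
\end{corollary}

When $\delta>\beta/(1+\beta)$, the right side of \eqref{thr} exceeds one, so no single--block decoder is optimal on the whole class. For the MMI decoder, a longer window does not remove the loss either. The following is proved in Appendix E.

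\begin{proposition}\label{PMMI}
Let the input be binary, $P$ uniform, and let the code have the GV distance. Let $W$ be strictly positive, with $B<\delta/(1-\delta)$ and at least four distinct ratios $W(y|0)/W(y|1)$. Consider the decoder that is told $m_1,\dots,m_{K-1}$ and maximizes the empirical mutual information over all $Kn$ symbols. If $K\neq\delta(1+1/B)$, it does not attain $E_*(W)$. In particular, the ordinary MMI decoder $(K=1)$ does not.
\end{proposition}

This contradicts Theorems 1 and 2 of \cite{TM}. In Appendix C of that paper, a stationary point of $\sum_y[V'(y|x')/W(y|x')]^{s\mu}$ is taken to be the maximum over $V'$. For $s\mu>1$, which is the range used there, this function is convex and the stationary point is its minimum.

\section{Proofs of Theorems \ref{T1}--\ref{T3}}

\subsection{Definitions and Partial Results}

Let $F_n$ be defined by \eqref{Fdef} with $r_n$ in place of $r$. Summing \eqref{good} over types, and using the log--sum inequality, we get for every nonnegative matrix $A$,
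\begin{equation}\label{union}
\Big\langle\sum_{m'\neq m}A(\bx_m,\bx_{m'})\Big\rangle\lexe e^{-nF_n(A)},\qquad
F_n(A)\geq-\log\sum_{x,x'}P(x)P(x')A(x,x')-R.
\end{equation}

We next recall the symmetric matrix scaling of $B$. The function
\[
\tfrac12\sum_{x,x'}P(x)P(x')\phi_x\phi_{x'}B(x,x')-\sum_xP(x)\log\phi_x
\]
is strictly convex and coercive in $(\log\phi_x)$, since $B$ is nonnegative with unit diagonal. Its minimizer $\phi$ is thus unique and continuous in $B$, and it satisfies $\phi_x\sum_{x'}P(x')\phi_{x'}B(x,x')=1$. Define
\begin{align*}
E_0&=2\sum_xP(x)\log\phi_x,& Q^*(x,x')&=P(x)P(x')\phi_x\phi_{x'}B(x,x'),\\
\sqrt{q(y)}&=\sum_xP(x)\phi_x\sqrt{W(y|x)},& V^*(y|x)&=\phi_x\sqrt{W(y|x)q(y)},
\end{align*}
and put $S=E_0-R$ and $\Rc=I(V^*)$. Then $V^*$ is a channel with output distribution $q$. Moreover, $Q^*\in\calQ$ is the law of two conditionally independent copies of the input of $V^*$, given its output. For every $V$,
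\begin{equation}\label{E0}
D(V\|W)+I(V)-E_0=2\sum_{x,y}P(x)V(y|x)\log\frac{V(y|x)}{\phi_x\sqrt{W(y|x)q_V(y)}}\geq-2\log\sum_y\sqrt{q(y)q_V(y)}\geq0,
\end{equation}
with equality at $V^*$. Consequently, $I(Q^*)\leq\Rc\leq E_0$. Also, $\Er\geq S$, with equality when $R\leq\Rc$.

For $Q\in\calQ$ we have $I(Q)-\mathbb{E}_Q[\log B]=E_0+D(Q\|Q^*)$, and so
\[
F(B)=S+\Delta,\qquad\Delta=\min_{\{Q\in\calQ:\ I(Q)\leq r\}}D(Q\|Q^*).
\]
If $\Delta>0$, then $R\leq r<I(Q^*)\leq\Rc$. Hence $E_*=\Er+\Delta$ in all cases. Define $\Delta_n$ by $F_n(B)=S+\Delta_n$. By compactness of $\calQ$, the quantity \eqref{Fdef} is jointly lower semicontinuous in $(r,A)$. Therefore $\Delta_n\leq\Delta$ and $\Delta_n\to\Delta$.

Quantities that belong to a second channel $W'$ carry a prime. Let
\[
C(x,x')=\sum_y\sqrt{W(y|x)W'(y|x')},\qquad\bar C=\tfrac12(C+C^{T}),\qquad c_x=C(x,x),\qquad d=-\sum_xP(x)\log c_x.
\]
Applying the second part of \eqref{union} to $\phi_x\phi'_{x'}C(x,x')$, and using $\sum_y\sqrt{q(y)q'(y)}\leq1$, gives
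\begin{equation}\label{CS}
F_n(C)\geq\tfrac12(S+S').
\end{equation}

The first lemma, proved in Appendix A, says when gains $t$ over the random coding exponent can be obtained simultaneously. For $K=1$, read $(K-1)d$ as zero.

\begin{lemma}\label{L1}
Let $\calW$ be a class of DMCs, $\calA=\{W\in\calW:R\leq\Rc\}$ and $\calM=\calW\setminus\calA$. Suppose that, for all large $n$, the numbers $t=t_n(W)\geq0$ vanish on $\calM$ and satisfy
\begin{itemize}
\item[(a)] $t\leq(K-1)S$ for $W\in\calA$;
\item[(b)] $F_n(C)+(K-1)d\geq\frac12(S+t+S'+t')$ for $W,W'\in\calA$;
\item[(c)] $2(K-1)d\geq t$ for $W\in\calA$ and $W'\in\calM$.
\end{itemize}
Then some $K$--block decoder has $\Pe\lexe\exp\{-n[\Er(W)+t_n(W)]\}$ for all $W\in\calW$.
\end{lemma}

The next three lemmas are proved in Appendixes B, C and D.

\begin{lemma}\label{L2}
(i) For any two channels and all $x,x'$,
\begin{equation}\label{quad}
\bar C(x,x')^2+c_xc_{x'}\leq1+B(x,x')B'(x,x').
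\end{equation}
(ii) Suppose that for each $(x,x')$, either $\bar C(x,x')=0$ or $B(x,x'),B'(x,x')\geq\beta$. Then
\[
F_n(C)+\beta^{-2}d\geq\tfrac12[F_n(B)+F_n(B')].
\]
(iii) If $W,W'\in\calW_\beta$, then $\Delta_n\leq\beta^{-2}[S]_+$ and $D(Q^{*\prime}\|Q^*)\leq4\beta^{-2}d$.
\end{lemma}

\begin{lemma}\label{L3}
Let the input be binary, $P$ uniform, $\delta>\beta/(1+\beta)$ and $K\geq\delta(1+\beta^{-2})$. Then (a)--(c) hold for all large $n$, with $\calW=\calW_\beta$ and $t_n=\Delta_n$.
\end{lemma}

\begin{lemma}\label{L4}
Let $\beta/(1+\beta)<\delta\leq\frac12$ and $K<\delta(1+\beta^{-2})$. There are two binary--input, four--output channels $W^\pm$, with $\beta<B^\pm<\delta/(1-\delta)$, that have the following property. Take any binary codes with $\liminf_nd_{\min}/n\leq\delta$ and any $K$--block decoder, possibly told $m_1,\dots,m_{K-1}$. Then, on at least one of the two channels,
\[
\liminf_n-\tfrac1n\log\max_m\Pem<\delta\log(1/B^\pm).
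\]
\end{lemma}

\subsection{Proof of Theorem \ref{T1}}

We apply Lemma \ref{L1} to the class of all DMCs. Call $W\in\calA$ \emph{selected} if the following conditions hold.
\begin{itemize}
\item[(S1)] Every nonzero entry of $W$ is at least $\omega=(K-1)^{-1/2}$.
\item[(S2)] $\Delta_n\leq\min\{(K-1)S,\ \frac12P_{\min}\sqrt{K-1}\}$.
\item[(S3)] Every $W'$ with $2(K-1)d<\Delta_n$ lies in $\calA$ and satisfies $F_n(C)\geq\frac12(S+S'+\Delta_n)$.
\end{itemize}
Set $t=\Delta_n$ for the selected channels and $t=0$ for all others. Condition (a) follows from (S2) and from $S\geq0$ on $\calA$. Condition (c) follows from (S3).

Condition (b) is symmetric in $W$ and $W'$. If at most one of them is selected, it follows from \eqref{CS} and (S3). If both are selected and their matrices have the same support, it follows from Lemma \ref{L2}(ii) with $\beta=\omega$. If both are selected and the supports differ, then $c_x\leq\sqrt{1-\omega}$ for some $x$. This gives
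\[
(K-1)d\geq\tfrac12P_{\min}\sqrt{K-1}\geq\tfrac12(t+t'),
\]
and (b) follows from \eqref{CS}. The decoder of Lemma \ref{L1} thus attains $\Er$ on every DMC.

Now fix $W$ with $0<\Delta<\infty$. Then $R<\Rc$ and $S>0$, and at $W'=W$ we have $F(C)=S+\Delta>\frac12(S+S'+\Delta)$. The quantities $S'$ and $\Rc'$ are continuous in $W'$, and \eqref{Fdef} is lower semicontinuous. Hence there is $\eta>0$ such that $d<\eta$ and $r_n<r+\eta$ imply
\[
W'\in\calA\qquad\text{and}\qquad F_n(C)\geq\tfrac12(S+S'+\Delta).
\]
Since $\Delta_n\leq\Delta$, condition (S3) holds for all large $n$ once $2(K-1)\eta\geq\Delta$. Conditions (S1) and (S2) hold for all $n$ once $K$ is large. For such $K$, the decoder attains $\Er+\lim_n\Delta_n=E_*$ on $W$. \qed

\subsection{Proof of Theorem \ref{T2}}

Take $\calW=\calW_\beta$ and $t_n=\Delta_n$, which vanishes on $\calM$. Since $S+t=F_n(B)$, condition (b) follows from Lemma \ref{L2}(ii). Condition (a) follows from Lemma \ref{L2}(iii). If $W'\in\calM$, then $I(Q^{*\prime})\leq\Rc'<R\leq r_n$, so $Q^{*\prime}$ is feasible in the definition of $\Delta_n(W)$. Therefore
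\[
t\leq D(Q^{*\prime}\|Q^*)\leq4\beta^{-2}d\leq2(K-1)d,
\]
which is (c). Lemma \ref{L1} and $\Delta_n\to\Delta$ complete the proof. \qed

\subsection{Proofs of Theorem \ref{T3} and Corollary \ref{Cor}}

If $\delta\leq\beta/(1+\beta)$, then $\Delta=0$ on $\calW_\beta$. By \eqref{CS}, Lemma \ref{L1} applies with $K=1$ and $t=0$. Otherwise, sufficiency follows from Lemmas \ref{L1} and \ref{L3}. Necessity follows from Lemma \ref{L4} and \eqref{Ebin}, because $\Pe\geq e^{-n(r-R)-o(n)}\max_m\Pem$ for both kinds of code.

For the corollary, sufficiency is the case of an expurgated code with $R=0$ and $M\to\infty$. Conversely, Plotkin's bound gives $d_{\min}\leq\frac n2\cdot\frac M{M-1}$ for every binary code, so Lemma \ref{L4} applies with $\delta=\frac12$. \qed

\app{A}
\subsection*{Proof of Lemma \ref{L1}}

\emph{The earlier blocks.} Each earlier block has distribution $\bar W(\by)=\frac1M\sum_mW(\by|\bx_m)$. Let $Z=\sum_{\by}\sqrt{\bar W(\by)\bar W'(\by)}$, so that $Z\leq1$. We claim that, for any two channels,
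\begin{align}
Z&\lexe e^{-nd}+e^{-n(S+S')/2},\label{Z1}\\
Z&\lexe e^{-nd}+e^{-nS/2}.\label{Z2}
\end{align}
Subadditivity of the square root gives $Z\leq\frac1M\sum_{m,m'}C(\bx_m,\bx_{m'})$. The diagonal terms contribute $e^{-nd}$, and the others are bounded by \eqref{union} and \eqref{CS}. This proves \eqref{Z1}.

For \eqref{Z2}, split $\bar W$ according to the conditional type $V$ of the output given the transmitted word. The part belonging to $V$ has mass at most $e^{-nD(V\|W)}$ and is supported on $\mathcal{U}_V=\bigcup_m\calT(V|\bx_m)$. By the Cauchy--Schwarz inequality,
\[
Z\leq\sum_V\left[e^{-nD(V\|W)}\,\bar W'(\mathcal{U}_V)\right]^{1/2}.
\]
The indicator of $\calT(V|\bx')$ is at most $e^{-nI(V)}V(\by|\bx')/q_V(\by)$. Hence
\[
W'(\calT(V|\bx')|\bx)\leq e^{-nI(V)}A(\bx,\bx'),\qquad A(x,x')=\sum_yW'(y|x)\frac{V(y|x')}{q_V(y)}.
\]
Since $\sum P(x)P(x')A(x,x')\leq1$, \eqref{union} yields $\bar W'(\mathcal{U}_V)\lexe e^{-nD(V\|W')}+e^{n[R-I(V)]}$. Now \eqref{Z2} follows from \eqref{E0} and from $D(V\|W)+D(V\|W')\geq2d$, which is again the log--sum inequality.

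\emph{The decoder.} A \emph{hypothesis} is a triple $\theta=(W,V,t)$ of one of two kinds. In the first kind, $W\in\calA$, $V=V^*$ and $t=t_n(W)$. In the second kind, $W\in\calM$, $V$ is any channel and $t=0$. Put
\[
k_\theta(y|x)=e^{t-R}\,V(y|x)^2/q_V(y).
\]
These functions are uniformly bounded, by (a) and $E_0\leq\log|\calX|$. For the first kind, $k_\theta(y|x)=e^{t-R}\phi_x^2W(y|x)$, and so
\begin{equation}\label{kind1}
k_\theta(\by|\bx_m)=e^{n(S+t)}W(\by|\bx_m).
\end{equation}

The product $k_\theta(\by_K|\bx_{m_K})\prod_{j<K}W(\by_j|\bx_{m_j})$ depends on the sequences only through their $K$ joint types. For each $K$--tuple of joint types, choose a hypothesis that achieves at least half the supremum of this product. The chosen hypotheses form a set $\Theta_n$ of polynomial size. The decoder outputs a message that maximizes
\begin{equation}
\Lambda_m=\sum_{\theta=(W,V,t)\in\Theta_n}k_\theta(\by_K|\bx_m)\prod_{j<K}\bar W(\by_j).
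\end{equation}
Averaging over $m_1,\dots,m_{K-1}$ shows that every hypothesis, chosen or not, satisfies
\begin{equation}\label{dom}
k_\theta(\by_K|\bx_m)\prod_{j<K}\bar W(\by_j)\leq2\Lambda_m.
\end{equation}

\emph{The error probability.} Let $\Gamma_m$ be the sum of $\Lambda_m$ over all $(\by_1,\dots,\by_K)$ that are not decoded as $m$. If $W\in\calA$, then $\Er=S$, and \eqref{kind1} and \eqref{dom} give $\Pem\leq2e^{-n(\Er+t)}\Gamma_m$.

If $W\in\calM$, let $V$ be the conditional type of $\by_K$ given $\bx_m$. The event $I(V)<R$ has probability $\lexe e^{-n\Er}$. When $I(V)\geq R$, the hypothesis $\theta=(W,V,0)$ satisfies
\[
k_\theta(\by_K|\bx_m)=e^{n[D(V\|W)+I(V)-R]}W(\by_K|\bx_m)\geq e^{n\Er}W(\by_K|\bx_m)
\]
whenever $W(\by_K|\bx_m)>0$. Thus $\Pem\lexe e^{-n\Er}(1+\Gamma_m)$. It remains to show that $\langle\Gamma_m\rangle\lexe1$.

If the decoder outputs $m'\neq m$, then $\Lambda_m\leq\sqrt{\Lambda_m\Lambda_{m'}}$. Therefore
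\[
\langle\Gamma_m\rangle\leq\sum_{\theta,\theta'\in\Theta_n}G\,Z^{K-1},\qquad
G=\Big\langle\sum_{m'\neq m}\sum_{\by}\sqrt{k_\theta(\by|\bx_m)k_{\theta'}(\by|\bx_{m'})}\Big\rangle.
\]
We have $\sum_xP(x)\sqrt{k_\theta(y|x)}=e^{(t-R)/2}\sqrt{q_V(y)}$. Hence \eqref{union} gives
\begin{equation}\label{G1}
G\lexe e^{n(t+t')/2}.
\end{equation}
If both hypotheses are of the first kind, then \eqref{kind1} and \eqref{union} also give
\begin{equation}\label{G2}
G\lexe\exp\left\{n\left[\tfrac12(S+t+S'+t')-F_n(C)\right]\right\}.
\end{equation}
We now check that $GZ^{K-1}\lexe1$ in each case.
\begin{itemize}
\item If both are of the second kind, use \eqref{G1} and $Z\leq1$.
\item If exactly one, say $\theta$, is of the first kind, use \eqref{G1}, \eqref{Z2}, (a) and (c).
\item If both are of the first kind, apply \eqref{Z1}. When $d\leq\frac12(S+S')$, use \eqref{G2} and (b). Otherwise, use \eqref{G1} and (a).
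\end{itemize}
These bounds are uniform and $\Theta_n$ has polynomial size, so $\langle\Gamma_m\rangle\lexe1$. \qed

\app{B}
\subsection*{Proof of Lemma \ref{L2}}

(i) Consider the unit vectors $u_x=\sqrt{W(\cdot|x)}$ and $v_x=\sqrt{W'(\cdot|x)}$. The vectors $p_x=\frac12(u_x+v_x)$ and $z_x=\frac12(u_x-v_x)$ are orthogonal, with squared norms $\frac12(1+c_x)$ and $\frac12(1-c_x)$. At the pair $(x,x')$,
\[
\bar C=p_x\cdot p_{x'}-z_x\cdot z_{x'},\qquad
B,B'=p_x\cdot p_{x'}+z_x\cdot z_{x'}\pm(p_x\cdot z_{x'}+z_x\cdot p_{x'}).
\]
Normalize these four vectors, leaving a zero vector as it is. Let $N$ be the $2\times2$ matrix of inner products between the normalized pairs $(p_x,z_x)$ and $(p_{x'},z_{x'})$. By Bessel's inequality, each row of $N$ has norm at most one. With $\lambda=\|p_x\|\|z_{x'}\|$ and $\mu=\|z_x\|\|p_{x'}\|$,
\begin{align*}
\bar C^2-BB'&=(\lambda N_{12}+\mu N_{21})^2-4\lambda\mu N_{11}N_{22}\\
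&\leq2\lambda^2(N_{12}^2+N_{11}^2)+2\mu^2(N_{21}^2+N_{22}^2)\\
&\leq2\lambda^2+2\mu^2=1-c_xc_{x'}.
\end{align*}

(ii) We may assume that $d<\infty$. When $BB'>0$, \eqref{quad} and two uses of $\log s\leq s-1$ give
\begin{equation}\label{logquad}
\log\frac{\bar C^2}{BB'}\leq\frac{1-c_xc_{x'}}{BB'}\leq\frac{-\log(c_xc_{x'})}{BB'}.
\end{equation}
Let $Q$ be feasible for $F_n(C)$, with a finite objective. Then $\bar Q=\frac12(Q+Q^T)$ is feasible by convexity, and $\bar C>0$ on its support. By the log--sum inequality and \eqref{logquad},
\[
I(Q)-\mathbb{E}_Q[\log C]\geq I(\bar Q)-\mathbb{E}_{\bar Q}[\log\bar C]\geq I(\bar Q)-\tfrac12\mathbb{E}_{\bar Q}[\log B]-\tfrac12\mathbb{E}_{\bar Q}[\log B']-\beta^{-2}d.
\]
The right side is at least $\frac12[F_n(B)+F_n(B')]+R-\beta^{-2}d$.

(iii) Let $\bar\phi=\sum_xP(x)\phi_x$. The scaling equations give $\phi_x\bar\phi\geq1$ and $\beta\bar\phi^2\leq1$. Thus $Q^*\geq\beta^2P\times P$ entrywise. If $\Delta_n>0$, then $I(Q^*)>R$, and so $S\geq0$ and
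\[
S\geq-\mathbb{E}_{Q^*}[\log B]\geq-\beta^2\mathbb{E}_{P\times P}[\log B]\geq\beta^2F_n(B)\geq\beta^2\Delta_n.
\]

For the second claim, put $f=\log(B'/B)$. We have $\beta|f|\leq|B-B'|\leq\|u_x-v_x\|+\|u_{x'}-v_{x'}\|$ and $\|u_x-v_x\|^2\leq-2\log c_x$. Hence
\begin{equation}\label{f2}
\mathbb{E}_Q[f^2]\leq8\beta^{-2}d\qquad\text{for all }Q\in\calQ.
\end{equation}
For $s\in[0,1]$, let $Q_s$ be the scaling of the matrix $Be^{sf}$, defined in the same way as $Q^*$. Then $Q_0=Q^*$ and $Q_1=Q^{*\prime}$. Moreover, $Q_s$ attains
\[
\Phi(s)=\min_{Q\in\calQ}\{I(Q)-\mathbb{E}_Q[\log B+sf]\}.
\]
The function $\Phi$ is concave, with supergradient $-\mathbb{E}_{Q_s}[f]$. Writing $\gamma_s=\sum(Q_1-Q_s)f$, we obtain
\[
D(Q_1\|Q_0)=\Phi(1)-\Phi(0)+\mathbb{E}_{Q_1}[f]=\int_0^1\gamma_s\,\mathrm{d}s.
\]
Since $Q_1$ and $Q_s$ have the same marginals, the scaling factors cancel in the following sum:
\[
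(1-s)\gamma_s=\sum(Q_1-Q_s)\log\frac{Q_1}{Q_s}\geq\sum\frac{(Q_1-Q_s)^2}{(Q_1+Q_s)/2}.
\]
The Cauchy--Schwarz inequality and \eqref{f2} now give $\gamma_s^2\leq(1-s)\gamma_s\cdot8\beta^{-2}d$. Thus $\gamma_s\leq8(1-s)\beta^{-2}d$, and integration completes the proof. \qed

\app{C}
\subsection*{Proof of Lemma \ref{L3}}

Replacing $r$ by $r_n$ replaces $\delta$ by some $\delta_n\leq\delta$ with $\delta_n\to\delta$. Both assumptions hold for $\delta_n$ when $n$ is large, so we drop the index. An element of $\calQ$ is determined by $w=Q\{X\neq X'\}$. It has $I(Q)=\log2-h(w)$, and it is feasible when $\delta\leq w\leq1-\delta$. The distribution $Q^*$ has $w^*=B/(1+B)$. Conditions (a) and (c) need checking only when $\Delta>0$, that is, when $w^*<\delta$.

\emph{Condition (a).} We have $\delta/w^*=\delta(1+1/B)\leq K$ and $I(Q^*)>r\geq R$. Therefore
\[
S+\Delta=\delta\log(1/B)+r-R\leq K\left[w^*\log(1/B)+I(Q^*)-R\right]=KS.
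\]

\emph{Condition (b).} Write $\bar C=\bar C(0,1)$, $c=\sqrt{c_0c_1}=e^{-d}$ and $b=\sqrt{BB'}\geq\beta$. Since $C(0,1)C(1,0)\leq\bar C^2$, it suffices to find, for each feasible $w$, a feasible $w'$ such that
\begin{equation}\label{goal}
-w\log\bar C-(K-w)\log c-h(w)\geq-w'\log b-h(w').
\end{equation}
Indeed, after adding $\log2-R$, the right side is the average of the objectives of $F(B)$ and $F(B')$ at $w'$.

Let $w_b=Kb^2/(1+b^2)$, which is at least $\delta$ by assumption. If $w\leq w_b$, then $K-w\geq w/b^2$, and \eqref{logquad} gives \eqref{goal} with $w'=w$.

If $w>w_b$, then $w_b$ is feasible. By \eqref{quad}, $\bar C^2+c^2\leq1+b^2$. The log--sum inequality therefore bounds the left side of \eqref{goal} from below by
\[
\ell(w)=\frac K2\left[h\Big(\frac wK\Big)-\log(1+b^2)\right]-h(w),\qquad\text{where}\quad\ell'(w)=\frac12\log\frac{w(K-w)}{(1-w)^2}.
\]
This derivative is increasing. It is nonnegative at $\delta$, because $\delta(K-\delta)\geq\delta^2/\beta^2\geq(1-\delta)^2$. Hence $\ell(w)\geq\ell(w_b)=-w_b\log b-h(w_b)$, and we take $w'=w_b$.

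\emph{Condition (c).} Let $\nu=\delta/(1-\delta)$, so that $\beta\leq B<\nu\leq1$. Bounding the binary divergence by the $\chi^2$ divergence, and using $K\geq\delta(1+B^{-2})$, we get
\begin{equation}\label{c1}
\Delta\leq\frac{(\delta-w^*)^2}{w^*(1-w^*)}=\frac{(\nu-B)^2}{(1+\nu)^2B},\qquad
K-1\geq\frac{\nu-B^2}{(1+\nu)B^2}\geq\frac{\nu-B}{(1+\nu)B^2}.
\end{equation}
It thus suffices to show that $2d\geq(\nu-B)B/(1+\nu)$ for $W'\in\calM$.

For such a channel, $\Rc'<r$. Hence the posterior probability $\pi_Y$ of the input $1$ under $V^{*\prime}$ satisfies $\mathbb{E}[h(\pi_Y)]>h(\delta)$. The expansion
\[
h(p)=\log2-\sum_{j\geq1}\frac{(1-2p)^{2j}}{2j(2j-1)}
\]
shows that $h(p)$ is an increasing, concave function of $2p(1-p)$. Also, $\mathbb{E}[2\pi_Y(1-\pi_Y)]=B'/(1+B')$. By Jensen's inequality, this number exceeds $2\delta(1-\delta)$. Equivalently, $B'>2\nu/(1+\nu^2)=\sin2\alpha'$, where $\alpha'=\arctan\nu$.

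Write $B=\sin2\alpha$ with $0<\alpha<\pi/4$, and let $\tau=\tan\alpha\leq B$. The angle between $u_0$ and $u_1$ is $\pi/2-2\alpha$, and the angle between $v_0$ and $v_1$ is at most $\pi/2-2\alpha'$. By the triangle inequality, $\arccos c_0+\arccos c_1\geq2(\alpha'-\alpha)$. It follows that $c_0c_1\leq\cos^2(\alpha'-\alpha)$, and so
\begin{equation}\label{c2}
2d\geq1-c_0c_1\geq\frac{(\nu-\tau)^2}{(1+\nu^2)(1+\tau^2)}\geq\frac{B}{1+\nu}\cdot\frac{(\nu-\tau)^2}{2\tau}.
\end{equation}
Finally, $B-\tau=\tau\cos2\alpha$ and $\cos^22\alpha=1-B^2\geq2B(\nu-B)$. Expanding $[(\nu-B)+(B-\tau)]^2$, we obtain
\[
(\nu-\tau)^2\geq2(\nu-B)\tau\cos2\alpha+\tau^2\cos^22\alpha\geq2\tau(\nu-B)(\cos2\alpha+\tau\sin2\alpha)=2\tau(\nu-B).
\]
Substituting this into \eqref{c2} gives the required bound. \qed

\app{D}
\subsection*{Proof of Lemma \ref{L4}}

\emph{The channels.} Choose $\alpha_1\in(0,\pi/4)$ such that $B_1=\sin2\alpha_1$ satisfies
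\[
\beta<B_1<\delta/(1-\delta)\qquad\text{and}\qquad K<\delta(1+B_1^{-2}).
\]
For a small $\eta>0$, put $(\eta_1,\eta_2)=(1-\eta,\eta)$ and $(\sigma_1,\sigma_2)=(1,-1)$. Define $\alpha_2\in(0,\pi/4)$ by
\begin{equation}\label{bal}
\sum_j\eta_j\sigma_j\log\cot\alpha_j=0.
\end{equation}
Let $B_0=\sum_j\eta_j\sin2\alpha_j$ and $\xi=\sum_j\eta_j\sigma_j\cos2\alpha_j$. As $\eta\to0$, we have $B_0\to B_1$ and $\xi^2\to1-B_1^2$. We may therefore fix $\eta$ so that $\beta<B_0<\delta/(1-\delta)$ and
\begin{equation}\label{gam}
\gamma=K-2\delta-\delta\xi^2/B_0^2<0.
\end{equation}

At each use, the channel $W^\pm$ draws a state $j$ with probability $\eta_j$ and flips the input with probability $\sin^2(\alpha_j\pm\sigma_j\epsilon)$. It outputs the state and the resulting bit. Its Bhattacharyya coefficient is
\[
B^\pm=B_0\cos2\epsilon\pm\xi\sin2\epsilon,
\]
which lies in the required interval for small $\epsilon$. Put $E^\pm=\delta\log(1/B^\pm)$.

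\emph{Reduction to a binary test.} Along a subsequence, there are codewords $\bx_m$ and $\bx_{m'}$ whose relative distance tends to some $w\leq\delta$. If $w<\delta$, then even a decoder that knows $W^+$ has maximal error exponent at most $w\log(1/B^+)<E^+$. So assume that $w=\delta$.

Fix the earlier messages. Let $P_+$ be the law of the $K$ blocks under $(W^+,m)$, and $P_-$ their law under $(W^-,m')$. Every decoder $\hat m$ satisfies
\begin{equation}\label{test}
e^{nE^+}P_+\{\hat m\neq m\}+e^{nE^-}P_-\{\hat m\neq m'\}\geq\sum\min\{e^{nE^+}P_+,\,e^{nE^-}P_-\}.
\end{equation}
By the method of types and the minimax theorem, the right side is $\exp\{-n\max_{0\leq s\leq1}\psi(s)+o(n)\}$, where
\begin{align*}
\psi(s)&=-\delta\log J_1(s)-(K-\delta)\log J_0(s)-sE^+-(1-s)E^-,\\
J_x(s)&=\sum_yW^+(y|0)^sW^-(y|x)^{1-s}.
\end{align*}
Since the channels are symmetric, the right side of \eqref{test} does not depend on the earlier messages, and we may average over them. It thus suffices to show that $\max_s\psi(s)<0$ for small $\epsilon>0$.

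\emph{Expansion.} We have $J_1(\frac12)=B_0$ and $J_0(\frac12)=\cos2\epsilon$. Hence
\[
\psi(\tfrac12)=\frac\delta2\log\left[1-\Big(1+\frac{\xi^2}{B_0^2}\Big)\sin^22\epsilon\right]-(K-\delta)\log\cos2\epsilon=2\gamma\epsilon^2+O(\epsilon^4).
\]
With $\alpha_j^\pm=\alpha_j\pm\sigma_j\epsilon$,
\begin{align*}
J_1'(\tfrac12)&=2\sum_j\eta_j\left[\cos\alpha_j^+\sin\alpha_j^-\log\frac{\cos\alpha_j^+}{\sin\alpha_j^-}+\sin\alpha_j^+\cos\alpha_j^-\log\frac{\sin\alpha_j^+}{\cos\alpha_j^-}\right]\\
&=4\epsilon\sum_j\eta_j\sigma_j(\cos2\alpha_j-\log\cot\alpha_j)+O(\epsilon^2)=4\epsilon\xi+O(\epsilon^2),
\end{align*}
where the last step uses \eqref{bal}. At $\epsilon=0$, the function $J_0$ equals one and has zero $\epsilon$--derivative for every $s$. Thus $J_0'(\frac12)=O(\epsilon^2)$. Also, $E^--E^+=4\delta\epsilon\xi/B_0+O(\epsilon^2)$. The first--order terms cancel, and $\psi'(\frac12)=O(\epsilon^2)$.

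At $\epsilon=0$, $\psi''$ is strictly negative on $[0,1]$, because the likelihood ratio is not constant. By continuity, there is $\kappa>0$ such that $\psi''\leq-\kappa$ on $[0,1]$ for all small $\epsilon$. Consequently,
\[
\max_s\psi(s)\leq\psi(\tfrac12)+\frac{\psi'(\frac12)^2}{2\kappa}=2\gamma\epsilon^2+O(\epsilon^4),
\]
which is negative for small $\epsilon$, by \eqref{gam}. \qed

\app{E}
\subsection*{Proof of Proposition \ref{PML}}

We may assume that $E_*<\infty$. We first find $Q_{XX'Y}$ with $Q_{XX'}\in\calQ$, $I(Q_{XX'})\leq r$, $Q_{XY}=Q_{X'Y}$ and
\begin{equation}\label{triple}
D(Q_{Y|X}\|W)+[I_Q(X';X,Y)-R]_+=E_*.
\end{equation}
If $\Delta>0$, then by convexity $F(B)$ has a symmetric minimizer with $I(Q)=r\geq R$. Extend it by $Q(y|x,x')=\sqrt{W(y|x)W(y|x')}/B(x,x')$. Symmetry gives $D(Q_{Y|X}\|W)+I_Q(X';Y|X)=-\mathbb{E}_Q[\log B]$, and \eqref{triple} follows.

If $\Delta=0$, let $V$ attain $\Er$. When $R\leq\Rc$, we take $V=V^*$. When $R>\Rc$, we have $I(V)\leq R$, since otherwise $V$ would be a local minimizer of the strictly convex function $D(\cdot\|W)+I(\cdot)$, and hence equal to $V^*$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. Then $I(X;X')$ equals $I(Q^*)\leq r$ in the first case, and it is at most $R$ in the second. Again \eqref{triple} holds.

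If $g(Q_{XY})\geq a(R,Q_Y)$, this distribution is feasible in \eqref{EML}, and we are done. Otherwise, replace $X'$ by the variable $\tilde X$ that attains $a(R,Q_Y)$, taken conditionally independent of $X$ given $Y$. Then
\[
I(X;\tilde X)\leq I(\tilde X;X,Y)=I(\tilde X;Y)\leq R.
\]
The new distribution is feasible, and its objective is at most $D(Q_{Y|X}\|W)\leq E_*$. \qed

\subsection*{Proof of Proposition \ref{PMMI}}

Along a subsequence, take two codewords whose relative distance tends to $\delta$, and prefix the earlier codewords to both. The joint type of the resulting words, of length $Kn$, tends to the element $Q\in\calQ$ with $w=Q\{X\neq X'\}=\delta/K$. For a channel $U$ from $(X,X')$ to $Y$, let
\[
D(U)=\mathbb{E}\left[\log\frac{U(Y|X,X')}{W(Y|X)}\right],\qquad\Xi(U)=I(X;Y)-I(X';Y).
\]
By the method of types and \eqref{Ebin}, it suffices to find $U$ with $\Xi(U)<0$ and $KD(U)<\delta\log(1/B)$. Both relations hold with equality at the strictly positive channel $U(y|x,x')=\sqrt{W(y|x)W(y|x')}/B(x,x')$.

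We perturb the row $U(\cdot|0,1)$. Put $\zeta(y)=\frac12\log\frac{W(y|0)}{W(y|1)}$ and $\lambda=\frac{w}{(1-w)B}$. Up to additive constants and a common positive factor, the gradients of $D$ and $\Xi$ are $-\zeta$ and $\zeta+\chi(\zeta)$, where
\[
\chi(\zeta)=\log\frac{e^\zeta+\lambda}{\lambda e^\zeta+1},\qquad\chi'(\zeta)=\frac{1-\lambda^2}{1+\lambda^2+2\lambda\cosh\zeta}.
\]
The assumption on $K$ means that $\lambda\neq1$. Then $\chi'$ takes each value at most twice, so by Rolle's theorem, $\chi$ agrees with an affine function at no more than three points. Hence the functions $1$, $\zeta$ and $\chi(\zeta)$ on $\calY$ are linearly independent. Some small zero--sum perturbation of the row therefore decreases both $D$ and $\Xi$ strictly. \qed

\end{document}
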